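# Asymptotically Exact Randomized Tests from Finitely Many Imputations, and Their Cost in Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multiple imputation (MI) tests use approximate null distributions because the odds of missing information (OMI) are unknown. Under the usual large-sample conditions for proper imputation, we remove this approximation at a cost that vanishes with the missing information. For the Wald, likelihood ratio and score tests with $m\ge4$ imputations, we construct a randomized critical value whose limiting size is exactly $\alpha$ for all OMI. It is computed from stacked datasets. For bounded OMI, its power is within $Cf^2/m$ of the power obtained when the OMI are known, uniformly in the dimension and the local alternative. Here $f$ is the largest fraction of missing information. For $m\ge5$, the calibration extends to every almost everywhere continuous statistic of the standardized estimate that has a continuous null distribution. Its constants are free of the statistic and the dimension once $m$ exceeds a multiple of $\log(1/\alpha)$. As $m\to\infty$, a refinement attains an information bound, which under equal OMI corresponds to Rubin's degrees of freedom. Finally, when at least $m$ parameters are tested, no smooth function of the between-imputation covariance is an exact critical value for the stacked statistic, except possibly at finitely many levels.

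## 1. An old approximation and its price

### 1.1. Introduction

Incomplete datasets are commonly released and analyzed through multiple imputation (Rubin, 1987). The analyst receives $m$ completed datasets and combines $m$ complete-data analyses. The null distribution of the combined statistic depends on the OMI, which the spread of $m$ estimates cannot determine consistently. One would like a test that

1. has the correct size for fixed $m$ and arbitrary OMI;
2. loses little power, particularly when little information is missing; and
3. works with the analyst's own complete-data statistic.

Chan (2022) showed that stacking imputed datasets gives access to all the OMI through a complete-data testing device. That test substitutes estimated OMI into the limiting null distribution. The estimation error vanishes only as $m\to\infty$ (Corollary 4.2 there), so the first property is not guaranteed.

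This paper shows that the three properties are compatible and determines the price. Section 1 sets up the problem, and Section 2 gives the plan. Section 3 develops the tools. The tests are in Section 4, and the lower bounds are in Section 5. Section 6 concludes. Proofs are in the Appendix.

### 1.2. Background and problem setup

We test $H_0:\theta=\theta_0\in\mathbb R^k$ using completed datasets $X^1,\dots,X^m$ with $n$ rows. Let $\hat\theta^\ell$ be the estimate from $X^\ell$, let $\bar V$ be the average complete-data variance estimate, and put $\vartheta_\ell=\bar V^{-1/2}(\hat\theta^\ell-\theta_0)$.

For $S\subseteq\{1,\dots,m\}$, apply the Wald, likelihood ratio or score device to the stack of the datasets in $S$, and divide by $|S|$. Call the result $\hat d^S$.

**Condition 1.** As $n\to\infty$ with $m$ and $k$ fixed, jointly in $\ell$,
$$\vartheta_\ell\Rightarrow\delta+(I+R)^{1/2}W+R^{1/2}Z_\ell .$$
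Here $W,Z_1,\dots,Z_m$ are independent $N(0,I)$ vectors, $R$ is positive semidefinite, and $\delta=0$ under $H_0$. Moreover, $\hat d^S-\big\||S|^{-1}\sum_{\ell\in S}\vartheta_\ell\big\|^2\to0$ in probability.

Theorem 3.1 of Chan (2022) and its proof give Condition 1 under asymptotic normality, proper imputation and local alternatives. The eigenvalues of $R$ are the OMI.

Let $\nu=m-1$. Let $O$ be an $m\times\nu$ matrix with orthonormal columns that each sum to zero. Define $Y=m^{-1}\sum_\ell\vartheta_\ell$ and the *contrasts* $U_j=(1+1/m)^{1/2}\sum_\ell O_{\ell j}\vartheta_\ell$. In the limit these are independent, with
$$Y\sim N(\delta,I+\Sigma),\qquad U_1,\dots,U_\nu\sim N(0,\Sigma),\qquad \Sigma=(1+1/m)R. \tag{1.1}$$
We work in model (1.1) and return to finite $n$ in Proposition 4.4. Write $U=(U_1,\dots,U_\nu)$. Let $f$ be the largest eigenvalue of $\Sigma(I+\Sigma)^{-1}$, and let $\xi$ denote an independent $N(0,I)$ vector.

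**Condition 2.** The complete-data test rejects for large values of a Borel function $J:\mathbb R^k\to\mathbb R$. The function $J$ is continuous almost everywhere, and $J(\xi)$ has a continuous distribution.

We assume Condition 2 throughout. The stacked statistic $\hat d^{\{1:m\}}$ corresponds to $J(y)=\|y\|^2$. Other examples are $\max_j|y_j|$ and the squared length of the projection of $y$ on a convex cone. In the latter case, ties at zero are broken by using $-\|y\|$ there.

Let $\pi(y)=\mathsf P\{J(\xi)\ge J(y)\}$ be the complete-data $p$-value. Let $H$ be the null distribution function of $\pi(Y)$, which depends on $\Sigma$. Nondegenerate Gaussian laws are equivalent, so $H$ is an increasing homeomorphism of $[0,1]$. The *oracle test* knows $\Sigma$ and rejects when $\pi(Y)\le t^*=H^{-1}(\alpha)$.

**Definition 1.** A *calibration* is a variable $\hat t\in[0,1]$ generated from $U$ and independent random numbers. Its test rejects when $\pi(Y)\le\hat t$. Its *attained level* is $A=H(\hat t)$. It is *exact* if $\mathsf E A=\alpha$ for every $\Sigma$.

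We write $\kappa=\min(\alpha,1-\alpha)$. Unless stated otherwise, constants $C$ depend only on a lower bound for $\kappa$.

### 1.3. Existing tests and related work

Rubin's scalar rule uses an estimate of $\nu/f^2$ as its degrees of freedom. The multiparameter rules of Li, Raghunathan and Rubin (1991), Meng and Rubin (1992) and Chan and Meng (2022) assume equal OMI. They remain approximate under that assumption. Chan (2022) drops the assumption but uses a plug-in reference distribution.

Model (1.1) is a multivariate Behrens–Fisher problem with one covariance known. Wijsman (1958) and Linnik (1968) studied similar tests in such incomplete families. Recent work on the scalar two-sample problem gives conservative intervals (Taraldsen, 2026; Wang and Liu, 2026). Our second-order power comparison follows the approach of Hodges and Lehmann (1970) and Pfanzagl (1974).

Exactness alone is easy to obtain. Adding independent $N(0,I)$ noise to the contrasts produces $\nu$ null copies of $Y$. A Monte Carlo test (Dwass, 1957) or a rotation test (Langsrud, 2005) can then be applied. Such a test re-estimates the known complete-data variance, so its attained level fluctuates even when nothing is missing. We require the fluctuation to vanish with $f$ at the best possible rate.

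## 2. Motivation and plan of proposal

Let $\beta(a)$ be the power of the level-$a$ oracle test at a given alternative. A calibration is independent of $Y$, and its law does not involve $\delta$. Hence its power is $\mathsf E\beta(A)$, as for Monte Carlo tests (Jöckel, 1986). For an exact calibration, the linear term in a Taylor expansion has mean zero. Thus
$$|\mathsf E\beta(A)-\beta(\alpha)|\le C\Big(1+\sup_{|a-\alpha|\le\kappa/2}|\beta''(a)|\Big)\mathsf{Var}(A). \tag{2.1}$$
The task is therefore to minimize $\mathsf{Var}(A)$ subject to $\mathsf EA=\alpha$.

Let $g(u)=\mathsf P\{\pi(\xi+u)\le t^*\}$. Let $g_2$ be its component of Hermite degree two under $N(0,\Sigma)$. The benchmark will be $v/\nu$, where
$$v=\mathsf E\,g_2(U_1)^2,\qquad \Lambda=\frac1\nu\sum_{j=1}^\nu g_2(U_j). \tag{2.2}$$

The construction has three steps. We first estimate $H$ without bias. We then adjust a threshold three times, keeping an unbiased account of the level still unspent. Finally we settle the small remaining balance on a rare event.

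## 3. Methodology and principles

### 3.1. Block estimators

For a $k\times b$ block $U_B$ of contrasts, and $\omega$ uniform on the unit sphere of $\mathbb R^b$, define
$$\hat H(t)=\mathsf P\{\pi(\xi+U_B\omega)\le t\mid U_B\}.$$
This is an increasing homeomorphism of $[0,1]$. It is unbiased for $H$ because $U_B\omega\sim N(0,\Sigma)$.

**Lemma 3.1.** Let $\epsilon=f/\sqrt b$, and fix an interval with $H$-mass $p$. The error of $\hat H$ on this interval has variance at most $\epsilon^2p$. It is a sum $E'+E''$ of uncorrelated centered terms, where $E'$ is a centered quadratic form in $U_B$ and
$$\mathsf{Var}E'\le4\epsilon^2p^{3/2},\qquad \mathsf{Var}E''\le3\epsilon^4p.$$
For the interval $[0,t^*]$, the term $E'$ is the average of $g_2$ over the block.

Neither $J$ nor $k$ enters these bounds. They rest on the link between missing information and maximal correlation, which is familiar from Liu, Wong and Kong (1994).

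### 3.2. A ledger of unspent level

Take estimators $H_r',H_r''$, $r=1,2,3$, from six disjoint blocks of size $b$. Let $\mathrm{clip}$ denote projection onto $[\kappa/4,1-\kappa/4]$. Start from $t_0=0$ and $\eta_0=\alpha$, and set
$$H_r'(t_r)=\mathrm{clip}\{H_r'(t_{r-1})+\eta_{r-1}\},\qquad
\eta_r=\eta_{r-1}-\{H_r''(t_r)-H_r''(t_{r-1})\}. \tag{3.1}$$
One block moves the threshold and another audits the move. The scheme is related to iterated prepivoting (Beran, 1988) and to online level correction (Gibbs and Candès, 2021).

**Proposition 3.2.** We have $|\eta_3|\le4$ and $\mathsf E\{H(t_3)+\eta_3\}=\alpha$. Moreover,
$$\mathsf E|\eta_3|+\mathsf E\{H(t_3)-\alpha\}^2\le Cf^2/b.$$

### 3.3. Settling the balance

Let $x$ be a random index independent of the data, and let $\mathsf E_x$ average over it. Suppose each $x$ gives a threshold $t_x$, a balance $\eta_x$ and an *alarm probability* $w_x\in[0,1]$, all functions of $U$. Put
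$$\bar w=\mathsf E_xw_x,\qquad \zeta=\mathsf E_x\{(1-w_x)\eta_x\}.$$

**Proposition 3.3.** Assume that
$$\mathsf E[(1-w_x)\{H(t_x)+\eta_x-\alpha\}]=0\ \text{ for all }\Sigma,\qquad |\zeta|\le\kappa\bar w/2\ \text{ for all }U. \tag{3.2}$$
Draw $x$. With probability $1-w_x$, set $\hat t=t_x$. Otherwise draw $\hat t$ from $\mathrm{Bernoulli}(\alpha+\zeta/\bar w)$. This calibration is exact, and
$$\mathsf{Var}(A)\le\mathsf E\{H(t_x)-\alpha\}^2+\mathsf Ew_x.$$

The main difficulty is the second part of (3.2). It must hold for every possible $U$, although the alarm must be rare.

**Remark 3.1.** If one contrast is unused, the coin toss can be replaced by a test whose power tends to one as $\|\delta\|\to\infty$. Let $Y'$ be that contrast plus $\xi$, and let $e$ be a uniformly random direction. On an alarm, reject when $|e^TY|>\cot(\pi a/2)|e^TY'|$, where $a=\alpha+\zeta/\bar w$. The ratio is standard Cauchy under $H_0$, so the size is unchanged.

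## 4. General multiple imputation tests

### 4.1. Exactness and power

**Theorem 4.1.** In each of the following cases, model (1.1) admits an exact calibration satisfying the stated bound for every $\Sigma$.

| Case | Statistic | Imputations | Bound on $\mathsf{Var}(A)$ |
|---|---|---|---|
| (a) | stacked statistic | $m\ge4$ | $Cf^2/m$ |
| (b) | any $J$ in Condition 2 | $m\ge5$ | $Ck^2f^2/m$ |
| (c) | any $J$ in Condition 2 | $m\ge m_\alpha$ | $Cf^2/m$ |

Here $C$ depends only on $\alpha$, and $m_\alpha\le C_0\log(1/\kappa)$ for an absolute constant $C_0$.

In particular, the test is the complete-data test when $f=0$. No relation between $k$ and $m$ is required. The next result gives the leading constant.

**Theorem 4.2.** For $m\ge m_\alpha$, every $k$ and every $J$ in Condition 2, there is an exact calibration such that, for every $\Sigma$,
$$\mathsf E(A-\alpha+\Lambda)^2\le Cf^2m^{-17/16}.$$
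Consequently $\mathsf{Var}(A)=v/\nu+o(f^2/m)$ as $m\to\infty$, uniformly in $J$, $k$ and $\Sigma$.

The leading term $\Lambda$ is a function of $UU^T$. Thus the auxiliary randomization contributes only to the remainder.

**Corollary 4.3.** The following hold in model (1.1), uniformly in $\delta$.

1. Let $m\ge4$, and let all OMI be at most $r^*$. The power of the test in Theorem 4.1(a) is within $C_{\alpha,r^*}f^2/m$ of the oracle's power, for every $k$.
2. Let $m\ge6$. There is a test of size exactly $\alpha$ whose power is within $C_{\alpha,k}f^2/m$ of that of the $\chi^2_k$ test based on $Y^T(I+\Sigma)^{-1}Y$, for every $\Sigma$.

The bound $r^*$ is needed only for the power guarantee. The test does not use it.

### 4.2. Implementation by stacking

For the stacked statistic, block estimators are averages of noncentral $\chi^2_k$ probabilities. Our calibrations then depend on $U$ only through $U^TU$. Let $\hat T$ be the matrix with zero diagonal and entries
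$$\hat T_{\ell\ell'}=\hat d^{\{\ell\}}+\hat d^{\{\ell'\}}-2\hat d^{\{\ell,\ell'\}}.$$
These are Chan's pairwise statistics. Let $\hat G$ be the positive semidefinite part of $-(1+1/m)O^T\hat TO$.

**Proposition 4.4.** Assume Conditions 1 and 2. As $n\to\infty$, the rejection probabilities of the tests in Theorems 4.1 and 4.2 converge to their values in (1.1). For the stacked statistic, this remains true when $(\|Y\|^2,U^TU)$ is replaced by $(\hat d^{\{1:m\}},\hat G)$.

The following procedure gives case (a) for $4\le m<m_\alpha$. Its constant $K$ depends only on $\alpha$ and is supplied by Lemma A.1.

> **Algorithm 1.**
> 1. Let $G$ be the leading $3\times3$ block of $\hat G$. For an orthogonal matrix $x$, put $G^x=x^TGx$ and $\lambda_x=(G^x_{11}+G^x_{22})/2$.
> 2. Let $c_x$ be the upper $\alpha$ point of the noncentral distribution $\chi^2_k(\lambda_x)$. Put
> $$\eta_x=\alpha-\mathsf P\{\chi^2_k(G^x_{33})>c_x\},\qquad w_x=\min\{1,K(G^x_{12})^2/(k+\lambda_x)\}.$$
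> 3. Compute $\bar w$ and $\zeta$ under the uniform law on $x$, and draw $x$ from that law.
> 4. With probability $1-w_x$, reject if $\hat d^{\{1:m\}}>c_x$. Otherwise reject with probability $\alpha+\zeta/\bar w$.

## 5. Limits to further improvement

### 5.1. An information bound

**Theorem 5.1.** Consider model (1.1).

1. For every $m\ge2$, every exact calibration satisfies
$$\{\nu\,\mathsf{Var}(A)\}^{1/2}\ge v^{1/2}-f\,\mathsf{Var}(A)^{1/4}.$$
2. Fix $J$, $\Sigma$ and a distribution for $\delta$. Suppose the resulting likelihood ratio of $Y$ against the null is $\rho\{H(\pi(Y))\}$, where $\rho$ is continuously differentiable on $(0,1)$ and $\rho'<0$. Then any tests $\phi_\nu(Y,U)$ with size at most $\alpha$ for every covariance satisfy
$$\liminf_{\nu\to\infty}\ \nu\{\beta(\alpha)-\mathrm{power}(\phi_\nu)\}\ge\tfrac12|\rho'(\alpha)|\,v .$$
The test in Theorem 4.2 attains equality.

Part 2 covers conservative tests and tests based on other statistics of $(Y,U)$. For the stacked statistic it applies at every $\Sigma$. Indeed, take $\delta$ centered normal so that $Y$ has precision matrix $(I+\Sigma)^{-1}-\varepsilon I$, with $\varepsilon>0$ small.

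**Example 5.1.** Consider the stacked statistic under equal OMI. Let $p_k$ be the $\chi^2_k$ density and $q$ its upper $\alpha$ point. By symmetry, the degree-two component of the rejection indicator is a multiple of $\chi_k^2-k$. Since $\int_q^\infty(s-k)p_k(s)\,ds=2qp_k(q)$, we obtain
$$v=2f^2q^2p_k(q)^2/k .$$
An $F_{k,D}$ test has attained-level variance $2q^2p_k(q)^2/D$ to first order. So the bound $v/\nu$ corresponds to $D=k(m-1)/f^2$, the classical degrees of freedom.

The ratio $v/f^2$ is positive and has a positive limit as $k\to\infty$. Part 1 therefore gives $\mathsf{Var}(A)\ge f^2/(Cm)$ for all $k$ and $m$. Hence the rate in Theorem 4.1(a) is sharp.

### 5.2. Failure of smooth deterministic calibration

**Theorem 5.2.** Fix $k\ge m\ge2$. For all but finitely many $\alpha\in(0,1)$, there is no Borel function $c$ on symmetric matrices, of class $C^m$ near zero, such that
$$\mathsf P\{\|Y\|^2>c(UU^T)\}=\alpha\quad\text{under }H_0\text{ for every }\Sigma.$$

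The matrix $UU^T$ is a multiple of the standardized between-imputation covariance. Thus, when $k\ge m$, no smooth adjustment of degrees of freedom or plug-in quantiles based on that matrix is exact at a generic level.

## 6. Conclusion, discussion and future work

A fixed number of imputations suffices for exact large-sample size with arbitrary OMI. The variance of the attained level is of order $f^2/m$, and its optimal leading constant can be reached without smoothness assumptions on the rejection region.

The results have limits. The tests are randomized, and they are constructed one level at a time, so they do not provide a $p$-value function. Their constants have not been tuned, and we make no numerical claim for small $m$. The lower bounds concern procedures based on the $m$ completed-data estimates, and they do not cover procedures that examine individual rows. Small samples and uncongenial imputation lie outside Condition 1. We do not know whether the factor $k^2$ in Theorem 4.1(b) can be removed.

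## Appendix A. Proofs

We use the fact that a centered Gaussian quadratic form $Q$ satisfies $\mathsf EQ^4\le15(\mathsf EQ^2)^2$. This follows by diagonalizing $Q$.

### A.1. Proof of Lemma 3.1

Under $H_0$, write $Y=\xi+U_0$ with $U_0=\Sigma^{1/2}z$ and $z\sim N(0,I)$. Put $F=\Sigma(I+\Sigma)^{-1}$. Then
$$Z=(I+\Sigma)^{-1/2}Y=F^{1/2}z+(I-F)^{1/2}\xi .$$
Let $h(Z)$ be the indicator that $\pi(Y)$ lies in the interval, with Hermite components $h_d$. Let $\tilde h_d$ be the components of $\tilde h(z)=\mathsf E\{h(Z)\mid z\}$. Mehler's formula, in an eigenbasis of $F$, gives $\|\tilde h_d\|_2^2\le f^d\|h_d\|_2^2$.

The Gaussian vectors underlying $U_B\omega$ and $U_B\omega'$ have correlation $\omega^T\omega'$. Applying Mehler's formula again and averaging over $\omega,\omega'$ shows that the error has variance
$$\sum_{j\ge1}\mathsf E(\omega_1^{2j})\,\|\tilde h_{2j}\|_2^2 .$$
Let $E'$ be the degree-two term. Since $\mathsf E\omega\omega^T=I/b$, it is the block average of $\tilde h_2$.

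Now $\mathsf E\omega_1^2=1/b$, $\mathsf E\omega_1^4\le3/b^2$ and $\sum_d\|h_d\|_2^2=p$. These give the bounds for the total error and for $E''$. Finally,
$$\|h_2\|_2^2=\mathsf E(hh_2)\le p^{3/4}\|h_2\|_4\le15^{1/4}p^{3/4}\|h_2\|_2,$$
so $\|h_2\|_2^2\le4p^{3/2}$. ∎

### A.2. Proof of Proposition 3.2

Each audit changes $\eta$ by at most one, so $|\eta_3|\le4$. Put
$$M_r=H(t_r)+\eta_r,\qquad N_r=M_r-M_{r-1},\qquad D_r=H(t_r)-M_{r-1}.$$
Then $\eta_r=N_r-D_r$. Up to sign, $N_r$ is the error of $H_r''$ on an independently chosen interval. So $M_r$ is a martingale with $M_0=\alpha$ and $\mathsf{Var}M_r\le3\epsilon^2$.

Consider the event that $|M_{r-1}-\alpha|\le\kappa/2$ and $|H_r'(t_{r-1})-H(t_{r-1})|\le\kappa/4$. Its complement has probability at most $C\epsilon^2$ by Chebyshev's inequality. On this event there is no clipping at step $r$, and $|D_r|\le1$.

Suppose that also $D_r>y>0$. Then $t'=H^{-1}(M_{r-1}+y)<t_r$. The increment of $H_r'$ from $t_{r-1}$ to $t'$ is less than $\eta_{r-1}$, while that of $H$ equals $\eta_{r-1}+y$. Thus $H_r'$ errs by more than $y$ on an interval determined by earlier blocks, of mass at most $|\eta_{r-1}|+y$. The case $D_r<-y$ is symmetric.

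By Lemma 3.1, the conditional probability of such an error is at most
$$\min\{1,\ C(\epsilon^2|\eta_{r-1}|^{3/2}+\epsilon^4)y^{-2}+C\epsilon^2y^{-1/2}\}.$$
Integrate over $0<y<1$, and use boundedness of $D_r$ off the event. Jensen's inequality gives
$$\mathsf E|D_r|\le C\epsilon(\mathsf E|\eta_{r-1}|)^{3/4}+C\epsilon^2 .$$
The audited interval has mass at most $|\eta_{r-1}|+|D_r|$, so
$$\mathsf E|N_r|\le2\epsilon(\mathsf E|\eta_{r-1}|+\mathsf E|D_r|)^{3/4}+2\epsilon^2 .$$
Hence $\mathsf E|\eta_{r-1}|\le C\epsilon^\gamma$, with $0\le\gamma\le2$, implies $\mathsf E|\eta_r|\le C\epsilon^{\min(2,\,1+3\gamma/4)}$. The successive exponents are $0,1,7/4,2$. Finally, $\mathsf E\{H(t_3)-\alpha\}^2\le2\mathsf{Var}M_3+8\mathsf E|\eta_3|$. ∎

### A.3. Proof of Proposition 3.3

The second part of (3.2) puts the Bernoulli parameter in $[0,1]$ whenever $\bar w>0$. Since $H(0)=0$ and $H(1)=1$, the first part gives
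$$\mathsf EA=\mathsf E\{(1-w_x)H(t_x)\}+\alpha\mathsf E\bar w+\mathsf E\zeta=\alpha .$$
On an alarm $|A-\alpha|\le1$, which gives the variance bound. ∎

### A.4. Proof of Theorem 4.1

**Case (c).** We use the following theorem of Frankl and Rödl (1987). There is $\varepsilon_0>0$ such that, for $d$ divisible by four, every subset of $\{\pm1\}^d$ containing no orthogonal pair has density at most $\iota=(1-\varepsilon_0)^d$. Take the least such $d$ with $\iota\le\kappa/9$, and set $m_\alpha=6d+1$.

Join two points of $\{\pm1\}^d$ when they are orthogonal. We claim that an independent set $\mathcal S$, with neighbor set $\partial\mathcal S$, satisfies
$$|\mathcal S|\le\iota\,(|\mathcal S|+|\partial\mathcal S|). \tag{A.1}$$
This is a standard averaging argument; compare Albertson and Collins (1985). If $\mathcal S^*$ is a maximum independent set, then $\mathcal S\cup\{\mathcal S^*\setminus(\mathcal S\cup\partial\mathcal S)\}$ is independent. Hence $|\mathcal S|\le|\mathcal S^*\cap(\mathcal S\cup\partial\mathcal S)|$. Averaging over all coordinate sign changes of $\mathcal S^*$ gives (A.1).

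Let $b=\lfloor\nu/(6d)\rfloor$. Label $6bd$ contrasts as $U_{is}$, with $i\le d$ and $s\le6b$. For $x\in\{\pm1\}^d$, define
$$U^x_s=d^{-1/2}\sum_ix_iU_{is}.$$
These are $6b$ independent $N(0,\Sigma)$ vectors. Apply (3.1) to them, and call the final pair $(t_x,\eta_x)$. Let $x$ be uniform, and put
$$w_x=1-\prod_{x'\perp x}(1-|\eta_{x'}|/4).$$
For fixed $x$, the array $U^x$ is independent of the whole family $\{U^{x'}:x'\perp x\}$. Proposition 3.2 therefore gives the first part of (3.2).

For the second part, fix $U$ and mark each $x$ independently with probability $|\eta_x|/4$. Let $\mathcal S$ be the set of marked points with no marked neighbor. It is an independent set, and
$$\mathsf P(x\in\mathcal S)=(1-w_x)|\eta_x|/4,\qquad \mathsf P(x\in\partial\mathcal S)\le w_x .$$
Taking expectations in (A.1) gives $|\zeta|\le4\iota\bar w/(1-\iota)\le\kappa\bar w/2$.

Finally, $\mathsf Ew_x\le2^d\,\mathsf E|\eta_x|\le Cf^2/b$, and $b\ge\nu/(12d)$. Propositions 3.2 and 3.3 prove (c).

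It remains to treat $m<m_\alpha$, where the factor $1/m$ can be absorbed in $C$. The variance bounds are trivial for $f>1/2$. For $f\le1/2$, all eigenvalues of $\Sigma$ are at most $2f$.

**Lemma A.1.** Suppose that, for some $s=s(U)\ge0$,
$$|\eta_x|\le C_1\min(1,s),\qquad|\mathsf E_x\eta_x|\le C_1s^2,\qquad w_x\ge\min(1,Ks^2z_x^2),$$
where $\sup_U\mathsf P_x(|z_x|\le y)\to0$ as $y\downarrow0$. Then $|\zeta|\le\kappa\bar w/2$ for all $U$, provided $K$ is large enough. The required $K$ depends only on $C_1$, $\kappa$ and this small-ball bound.

*Proof.* There is $c_0>0$, free of $K$ and $U$, with $\bar w\ge c_0\min(1,Ks^2)$. Take $K\ge s_0^{-2}$. For $s\le s_0$,
$$|\zeta|\le C_1s^2+C_1s\bar w\le C_1(s_0^2/c_0+s_0)\bar w .$$
Choose $s_0$ so that this factor is at most $\kappa/2$. For $s>s_0$, we have $\bar w\ge c_0$ and
$$|\zeta|\le C_1(1-\bar w)\le C_1\mathsf P_x\{|z_x|\le(s_0\sqrt K)^{-1}\}.$$
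This tends to zero uniformly as $K\to\infty$. ∎

**Case (a).** Use Algorithm 1, with $G$ the Gram matrix of $U_1,U_2,U_3$ and $t_x=\mathsf P(\chi_k^2>c_x)$. The pair $(t_x,w_x)$ depends only on the first two rotated contrasts. Given those contrasts, $\eta_x$ has mean $\alpha-H(t_x)$. This proves the first part of (3.2).

Write $T_\lambda(c)=\mathsf P\{\chi^2_k(\lambda)>c\}$. We claim that
$$|\partial_\lambda^jT_\lambda(c)|\le C(k+\lambda)^{-j/2},\qquad j=1,2. \tag{A.2}$$
Represent $T_\lambda$ as a $\mathrm{Poisson}(\lambda/2)$ mixture of central $\chi^2_{k+2i}$ tails. Differentiating the weights and applying Cauchy–Schwarz gives the bound $C\lambda^{-j/2}$.

The derivatives are also averages of first and second differences in $i$, divided by $2^j$. For $Q\sim\chi^2_l$, these differences are at most $\|Q/l-1\|_2$ and $\|Q^2/\{l(l+2)\}-2Q/l+1\|_2$. The squares of these norms are $2/l$ and $8/\{l(l+2)\}$. This gives the bound $Ck^{-j/2}$ and proves (A.2).

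Put $\mu=\operatorname{tr}G/3$ and $s=\|G-\mu I\|_F/\sqrt{k+\mu}$. Regard $\partial_\lambda T_\lambda(c)|_{\lambda=\mu}$ as a function $\psi(a)$ of $a=T_\mu(c)$. The noncentral family has monotone likelihood ratio, so $\psi$ is concave. By (A.2), it is therefore Lipschitz on $[\kappa/2,1-\kappa/2]$ with constant $C/\sqrt{k+\mu}$.

Let $s$ be small. Both $\lambda_x$ and $G^x_{33}$ are within $s\sqrt{k+\mu}$ of $\mu$. By (A.2), $T_\mu(c_x)=\alpha+O(s)$. Expanding at $\mu$ gives
$$\eta_x=T_{\lambda_x}(c_x)-T_{G^x_{33}}(c_x)=\psi(\alpha)(\lambda_x-G^x_{33})+O(s^2).$$
The first term is $O(s)$ and has rotation average zero. Since $|\eta_x|\le1$, the first two hypotheses of Lemma A.1 hold for all $s$.

Let $N=(G-\mu I)/\|G-\mu I\|_F$, and let $x_j$ denote the columns of $x$. Since $\lambda_x\le3\mu/2$, the third hypothesis holds with $z_x=\sqrt{2/3}\,x_1^TNx_2$. This variable is almost surely nonzero for each traceless symmetric $N$ of unit norm. Compactness of that set of matrices gives the uniform small-ball bound. The case $s=0$ is trivial.

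So Proposition 3.3 applies. We have $\mathsf Ew_x\le K\operatorname{tr}\Sigma^2/k$. By Jensen's inequality and (A.2),
$$\mathsf E\{H(t_x)-\alpha\}^2\le\mathsf E\eta_x^2\le C\,\mathsf E(\lambda_x-G^x_{33})^2/k\le C\operatorname{tr}\Sigma^2/k .$$
Both bounds are at most $Cf^2$ when $f\le1/2$.

**Case (b).** Rotate four contrasts by a uniform orthogonal matrix $x$, obtaining $u_1,\dots,u_4$. Run (3.1) with $H_r'(t)=t$ and with $H_r''$ based on $u_r$ alone. Call the result $(t_x,\eta_x)$, and put $w_x=\min(1,K\|u_4\|^4)$. The martingale argument of Section A.2 is unchanged, so the first part of (3.2) holds.

The law of $\xi\pm u$, with a random sign, has density $e^{-\|u\|^2/2}\cosh(u^Ty)$ relative to $N(0,I)$. For $\|u\|\le1$, this density is within $C\|u\|^2$ of one in $L^4$. By Hölder's inequality, the $H_r''$-mass of an interval of length $p$ then differs from $p$ by at most $C\|u_r\|^2p^{3/4}$.

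Put $s=\sum_j\|u_j\|^2$, which does not depend on $x$. For small $s$, induction shows that no clipping occurs and that $|\eta_r|\le Cs|\eta_{r-1}|^{3/4}$. Three steps give the exponent $37/16$. Hence $|\eta_x|\le C\min(1,s^2)$ for all $s$.

Also $\|u_4\|^2\ge s(e^Tx_4)^2/4$, where $e$ is a leading unit eigenvector of the Gram matrix. So Lemma A.1 applies with $z_x=(e^Tx_4)^2/4$. Proposition 3.3 gives
$$\mathsf{Var}(A)\le6f^2+C\,\mathsf Es^2\le6f^2+C(\operatorname{tr}\Sigma)^2,$$
which is at most $Ck^2f^2$ when $f\le1/2$. ∎

### A.5. Proof of Theorem 4.2

For bounded $\nu$, use Theorem 4.1(c) and $v\le f^2$. So let $\nu$ be large. Put $L=\lfloor(\nu-\nu^{15/16})^{1/2}\rfloor$ and $\gamma=\nu^{-1/8}$.

*Construction.* Form estimators $\hat H_1,\dots,\hat H_L$ from disjoint blocks of size $L$. Define $t_j$ by $\sum_{i\ne j}\hat H_i(t_j)=(L-1)\alpha$. Put
$$e_j=\hat H_j(t_j)-\alpha,\qquad e=L^{-1}\sum_je_j .$$
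The average of all $L$ estimators at $t_j$ equals $\alpha+e_j/L$. Comparing with the largest and smallest $t_j$ gives
$$|e|\le\max_j|e_j|/L\le1/L. \tag{A.3}$$
A similar monotone leave-one-out comparison appears in Angelopoulos et al. (2024).

With probability $1-\gamma$, use $t_j$ for a uniform $j$. Otherwise apply Theorem 4.1(c) to the remaining contrasts, at level $\alpha'=\alpha-(1-\gamma)e/\gamma$. By (A.3), $|\alpha'-\alpha|\le\kappa/2$, so that construction can be run with $\kappa/2$ in place of $\kappa$. Since $\hat H_j$ is independent of $t_j$, we have
$$\mathsf EA=(1-\gamma)(\alpha+\mathsf Ee)+\gamma\mathsf E\alpha'=\alpha .$$

*The main branch.* Fix $j$, and put $\sigma^2=f^2/\{L(L-1)\}$. Let $\Delta(y)$ be the error of $(L-1)^{-1}\sum_{i\ne j}\hat H_i$ at $H^{-1}(\alpha+y)$. Set $\Delta(y)=0$ when $\alpha+y\notin[0,1]$. Lemma 3.1 gives
$$\|\Delta(y)-\Delta(0)\|_2\le\sigma|y|^{1/2}.$$
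It also gives $\Delta=\Delta'+\Delta''$, with $\mathsf E\Delta'(y)^4\le15\sigma^4$ and $\mathsf E\Delta''(y)^2\le3\sigma^2/L$.

The variable $X=H(t_j)-\alpha$ is the root of the increasing function $y+\Delta(y)$. Put $X_0=-\Delta(0)$. Let $B_y$ be the event that $y$ lies between $X_0$ and $X$. On $B_y$, monotonicity gives
$$|y-X_0|\le|\Delta(y)-\Delta(0)|,\qquad|y|\le\max\{|\Delta(0)|,|\Delta(y)|\}.$$
The second inequality implies $\mathsf P(B_y)^{1/2}\le C\min(1,\sigma^2/y^2)+C\sigma/(\sqrt L|y|)$. The first, with Cauchy–Schwarz, then gives
$$\mathsf E(X-X_0)^2=2\int_{-1}^1\mathsf E(|y-X_0|1_{B_y})\,dy\le2\sigma\int_{-1}^1|y|^{1/2}\mathsf P(B_y)^{1/2}dy\le C\sigma^2L^{-1/2}.$$

The term $\Delta'(0)$ is the average of $g_2$ over $L(L-1)$ contrasts. Hence
$$\mathsf E\{\Delta'(0)-\Lambda\}^2=v\Big\{\frac1{L(L-1)}-\frac1\nu\Big\}\le Cf^2\nu^{-17/16}.$$
Together with the bound on $\Delta''(0)$, these estimates give $\mathsf E(X+\Lambda)^2\le Cf^2\nu^{-17/16}$.

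*The other branch.* Each $e_j$ is $H(t_j)-\alpha$ plus the error of $\hat H_j$ at the independent point $t_j$. Split that error as in Lemma 3.1. Bound the maximum of the quadratic parts through fourth moments, and the other maxima by sums of squares. This gives $\mathsf E\max_je_j^2\le Cf^2L^{-1/2}$. By (A.3), $\mathsf Ee^2\le Cf^2\nu^{-5/4}$.

This branch therefore contributes at most
$$C\gamma\{f^2\nu^{-15/16}+\gamma^{-2}\mathsf Ee^2+\mathsf E\Lambda^2\}\le Cf^2\nu^{-17/16}.$$
The variance expansion follows from $\mathsf E\Lambda^2=v/\nu$. ∎

### A.6. Proof of Corollary 4.3

For $Z\sim N(\delta',I)$, with standard normal density $\varphi$,
$$\mathsf P(Z^TB^{-1}Z\le c)=c^{k/2}\det(B)^{1/2}\int_{\|y\|\le1}\varphi(\sqrt c\,B^{1/2}y-\delta')\,dy. \tag{A.4}$$
Fix $k$ and a compact set of $c>0$ and positive definite $B$. The derivatives of (A.4) in $(c,B)$ are bounded there, uniformly in $\delta'$. At $\delta'=0$, the derivative in $c$ is positive. So the oracle power has bounded second derivatives in $(a,B)$, for $a$ and $B$ in compact sets.

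*Part 1.* By (2.1), it suffices to bound $\beta''$. The preceding paragraph handles bounded $k$.

For $k\ge8$ and any $\delta$, the characteristic function of $\|Y\|^2/\sqrt k$ has modulus at most
$$(1+4t^2/k)^{-k/4}\le(1+t^2/2)^{-2}.$$
Its null and alternative densities $p_0,p_1$ are therefore uniformly bounded, and so are their derivatives.

Along any sequence with $k\to\infty$, the centered null laws have a normal subsequential limit. Its variance is bounded above and below in terms of $r^*$. The densities converge uniformly by Fourier inversion. So $p_0$ is bounded below at the relevant quantiles. Now use $\beta''=-(p_1/p_0)'/p_0$.

*Part 2.* Let $\hat\Sigma$ be the average of $U_jU_j^T$ over $\lceil\nu/5\rceil$ contrasts. Conditionally on these, apply Theorem 4.1(b) to the other contrasts, with $J(y)=y^T(I+\hat\Sigma)^{-1}y$. The resulting test has size $\alpha$.

In (A.4) take $B=(I+\Sigma)^{-1/2}(I+\hat\Sigma)(I+\Sigma)^{-1/2}$. Then $\mathsf EB=I$ and $\mathsf E\|B-I\|_F^2\le C_kf^2/m$. The event $\|B-I\|_F>1/2$ has probability at most $C_kf^2/m$. Off this event, apply (2.1). Then expand the oracle power at $B=I$. The remainder is at most $C_{\alpha,k}\|B-I\|_F^2$, and the linear term has mean zero. ∎

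### A.7. Proof of Proposition 4.4

The map $u\mapsto N(u,I)$ is continuous in total variation. Hence block estimators and their inverses depend continuously on $U$. So do $t_x$, $\eta_x$, $w_x$ and the probability $\alpha\bar w+\zeta$ of a rejection by coin toss. All of these are also continuous in the level. Thus the conditional law of $\hat t$ is weakly continuous in $U$.

In the limit, $\pi(Y)$ has a continuous law and is independent of $\hat t$. The continuous mapping theorem gives the first claim. For the second, Condition 1 gives $\hat T_{\ell\ell'}-\|\vartheta_\ell-\vartheta_{\ell'}\|^2/2\to0$ in probability. Hence $\hat G-U^TU\to0$ in probability, and the same argument applies. ∎

### A.8. Proof of Theorem 5.1

The lower bounds are trivial if $v=0$. Otherwise put $s=g_2/\sqrt v$, and write $Y=\xi+U_0$ under $H_0$. For small $h$, tilting $N(0,\Sigma)$ by
$$\ell_h=e^{hs}/\mathsf Ee^{hs(U_0)}$$
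gives another centered normal law. The size of a test $\phi$ at that covariance is $\mathsf E\{\phi\prod_{j=0}^\nu\ell_h(U_j)\}$.

Let $\phi^*$ be the oracle test. Then $\mathsf E\{\phi^*s(U_0)\}=\sqrt v$. Mehler's formula gives $\|\mathsf E\{s(U_0)\mid Y\}\|_2\le f$.

*Part 1.* Differentiating the size at $h=0$ gives
$$-\mathsf E\Big\{(A-\alpha)\sum_{j=1}^\nu s(U_j)\Big\}=\mathsf E\{\phi s(U_0)\}\ge\sqrt v-f(\mathsf E|\phi-\phi^*|)^{1/2}.$$
The left side is at most $\{\nu\mathsf{Var}A\}^{1/2}$. Also $\mathsf E|\phi-\phi^*|=\mathsf E|A-\alpha|\le(\mathsf{Var}A)^{1/2}$. This proves part 1.

*Part 2.* Put $A_\nu=\mathsf E(\phi_\nu\mid U)$ under $H_0$. Abbreviate the likelihood ratio to $\rho$. The loss of power is
$$\mathcal L_\nu=\rho(\alpha)(\alpha-\mathsf EA_\nu)+\mathsf E\{|\phi_\nu-\phi^*|\,|\rho-\rho(\alpha)|\}.$$
We may pass to a subsequence along which $\nu\mathcal L_\nu$ converges to a finite lower limit. Both terms are nonnegative. Hence $\alpha-\mathsf EA_\nu=O(1/\nu)$ and $\mathsf E|\phi_\nu-\phi^*|\to0$.

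The Neyman–Pearson lemma, applied given $U$, shows that $\mathcal L_\nu\ge\mathsf E\Upsilon(A_\nu)$, where
$$\Upsilon(a)=\beta(\alpha)+\rho(\alpha)(a-\alpha)-\beta(a).$$
This function is bounded below by a positive multiple of $(a-\alpha)^2$. It is asymptotic to $|\rho'(\alpha)|(a-\alpha)^2/2$ at $\alpha$. So $X_\nu=\sqrt\nu(A_\nu-\alpha)$ is bounded in $L^2$. Along a further subsequence,
$$\Big(X_\nu,\ \nu^{-1/2}\sum_{j=1}^\nu s(U_j)\Big)\Rightarrow(X,N),\qquad N\sim N(0,1),\quad\mathsf EX=0 .$$

Take $h=\tau/\sqrt\nu$ and $\Pi=\prod_{j=1}^\nu\ell_h(U_j)$. Then $\Pi$ is bounded in $L^4$ and converges jointly to $e^{\tau N-\tau^2/2}$. Also $\sqrt\nu(\ell_h-1)\to\tau s$ in $L^2$. The size constraint gives
$$0\ge\mathsf E(\Pi X_\nu)+\sqrt\nu\,\mathsf E[\Pi\phi_\nu\{\ell_h(U_0)-1\}]\longrightarrow\mathsf E(Xe^{\tau N-\tau^2/2})+\tau\sqrt v .$$
Divide by $\tau$ and let $\tau\downarrow0$. This yields $\mathsf E(XN)\le-\sqrt v$, so $\mathsf EX^2\ge v$. Fatou's lemma gives the lower bound.

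For the test in Theorem 4.2, $\mathcal L_\nu=\mathsf E\Upsilon(A)$. That theorem shows that $\nu(A-\alpha)^2$ is uniformly integrable with mean tending to $v$. Equality follows. ∎

### A.9. Proof of Theorem 5.2

Let $q$ and $p_k$ be as in Example 5.1. Taking $\Sigma=0$ forces $c(0)=q$.

*Step 1: expansion of the size.* Let $e$ be uniform on the unit sphere of $\mathbb R^k$, and put $M(\Sigma)=\mathsf E\exp(e^T\Sigma e/2)$. The null density of $\|Y\|^2$ is
$$p_k(y)\det(I+\Sigma)^{-1/2}\,\mathsf E\exp\{y\,e^T\Sigma(I+\Sigma)^{-1}e/2\}=p_k(y)\sum_{j\ge0}R_j(y,\Sigma).$$
Here $R_j$ is homogeneous of degree $j$ in $\Sigma$. It is a polynomial of degree $j$ in $y$, whose leading coefficient is the degree-$j$ part of $M$.

For $j\ge1$ we have $\int_0^\infty p_kR_j=0$. Repeated integration by parts then gives
$$\int_q^\infty p_kR_j=2p_k(q)\tilde R_j(q,\Sigma),$$
where $\tilde R_j$ is a polynomial in $q$ with the same degree and leading coefficient as $R_j$.

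Put $\varepsilon=1/q$, $\Sigma=\varepsilon\Gamma$, $UU^T=\varepsilon\mathcal W$ and $c(UU^T)=q+2\chi(\mathcal W)$. The conditional excess size, divided by $2p_k(q)$, has the expansion
$$\Phi(\chi,\Gamma;\varepsilon)=\sum_{j\ge1}\varepsilon^j\tilde R_j(q,\Gamma)-\int_0^\chi e^{-y}(1+2\varepsilon y)^{k/2-1}\sum_{j\ge0}\varepsilon^jR_j(q+2y,\Gamma)\,dy .$$
Its Taylor coefficients in $(\chi,\Gamma)$ are polynomials in $\varepsilon$. The coefficient of $\chi$ is $-1$. At $\varepsilon=0$, the series equals $e^{-\chi}M(\Gamma)-1$.

*Step 2: the first $\nu$ orders.* Let $\chi_j$ be the homogeneous Taylor terms of $\chi$. Scale $\Gamma$ to zero in the identity $\mathsf E\Phi=0$. Expansion through degree $m$ is justified because the excess size is bounded and $\mathcal W$ has all moments.

The equation of degree $j$ prescribes $\mathsf E\chi_j(\mathcal W)$ as a homogeneous polynomial in $\Gamma$, determined by $\chi_1,\dots,\chi_{j-1}$. For $j\le\nu$, each monomial of degree $j$ has an unbiased polynomial estimator that uses $j$ distinct contrasts. Averaging over rotations of the contrasts makes it a function of $\mathcal W$. That estimator is unique by completeness.

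Thus $\chi_1,\dots,\chi_\nu$ are determined, as polynomials in the rescaled contrasts, with coefficients polynomial in $\varepsilon$. Denote their sum by $\chi^\varepsilon$, now defined for every real $\varepsilon$. The formal series $\mathsf E\Phi(\chi^\varepsilon,\Gamma;\varepsilon)$ vanishes through degree $\nu$. Let $N_\varepsilon(\Gamma)$ be its part of degree $m$. Exactness requires $N_\varepsilon=\mathsf E\chi_m(\mathcal W)$.

*Step 3: an obstruction at order $m$.* Since $k\ge m$, we may let $\mathcal D$ be the leading $m\times m$ minor of the operator matrix $\{\tfrac12(1+1_{i=j})\,\partial/\partial\Gamma_{ij}\}$. It multiplies $\exp\{\operatorname{tr}(\Omega\Gamma)\}$ by the corresponding minor of the symmetric matrix $\Omega$.

So $\mathcal D$ annihilates $\exp(\sum_{i\le r}a_i^T\Gamma a_i/2)$ whenever $r<m$. Differentiating in the $a_i$ shows that it annihilates the expectation of every polynomial in $\nu$ contrasts. Exactness therefore requires $\mathcal DN_\varepsilon=0$, which is a polynomial equation in $\varepsilon$.

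It remains to show that this polynomial is nonzero. At $\varepsilon=0$, Step 1 gives $\mathsf Ee^{-\chi^0}=1/M+N_0$ through degree $m$, as formal series. Hence
$$\mathcal DN_0=-\mathcal D(1/M)\big|_{\Gamma=0}.$$
Expand $1/M=\sum_r(1-M)^r$. Each $M^r$ is an average of the exponentials above, so $\mathcal D$ annihilates all terms with $r<m$. Terms with $r>m$ have no part of degree $m$. The term $r=m$ contributes $\{-\operatorname{tr}\Gamma/(2k)\}^m$, and $\mathcal D(\operatorname{tr}\Gamma)^m=m!$.

Thus $\mathcal DN_0\ne0$. Only finitely many values of $\varepsilon$, and hence of $\alpha$, are possible. ∎

## References

Albertson, M. O. and Collins, K. L. (1985). Homomorphisms of 3-chromatic graphs. *Discrete Math.* **54**, 127–132.

Angelopoulos, A. N., Bates, S., Fisch, A., Lei, L. and Schuster, T. (2024). Conformal risk control. *ICLR*.

Beran, R. (1988). Prepivoting test statistics: a bootstrap view of asymptotic refinements. *J. Amer. Statist. Assoc.* **83**, 687–697.

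Chan, K. W. (2022). General and feasible tests with multiply-imputed datasets. *Ann. Statist.* **50**. arXiv:2112.14995.

Chan, K. W. and Meng, X.-L. (2022). Multiple improvements of multiple imputation likelihood ratio tests. *Statist. Sinica* **32**. arXiv:1711.08822.

Dwass, M. (1957). Modified randomization tests for nonparametric hypotheses. *Ann. Math. Statist.* **28**, 181–187.

Frankl, P. and Rödl, V. (1987). Forbidden intersections. *Trans. Amer. Math. Soc.* **300**, 259–286.

Gibbs, I. and Candès, E. (2021). Adaptive conformal inference under distribution shift. *NeurIPS*.

Hodges, J. L. and Lehmann, E. L. (1970). Deficiency. *Ann. Math. Statist.* **41**, 783–801.

Jöckel, K.-H. (1986). Finite sample properties and asymptotic efficiency of Monte Carlo tests. *Ann. Statist.* **14**, 336–347.

Langsrud, Ø. (2005). Rotation tests. *Stat. Comput.* **15**, 53–60.

Li, K. H., Raghunathan, T. E. and Rubin, D. B. (1991). Large-sample significance levels from multiply imputed data using moment-based statistics and an F reference distribution. *J. Amer. Statist. Assoc.* **86**, 1065–1073.

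Linnik, Yu. V. (1968). *Statistical Problems with Nuisance Parameters.* American Mathematical Society.

Liu, J. S., Wong, W. H. and Kong, A. (1994). Covariance structure of the Gibbs sampler with applications to the comparisons of estimators and augmentation schemes. *Biometrika* **81**, 27–40.

Meng, X.-L. and Rubin, D. B. (1992). Performing likelihood ratio tests with multiply-imputed data sets. *Biometrika* **79**, 103–111.

Pfanzagl, J. (1974). On the Behrens–Fisher problem. *Biometrika* **61**, 39–47.

Rubin, D. B. (1987). *Multiple Imputation for Nonresponse in Surveys.* Wiley.

Taraldsen, G. (2026). Validity of the Behrens–Fisher solution. arXiv:2611.06987.

Wang, X. and Liu, C. (2026). Revisiting the Behrens–Fisher problem: validity-first optimality. arXiv:2606.07847.

Wijsman, R. A. (1958). Incomplete sufficient statistics and similar tests. *Ann. Math. Statist.* **29**, 1028–1045.
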